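# Inference When Messages Must Be Decisions: a Two-Thirds Law for Slowly Switching Markov Chains in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $N$ nodes that estimate binary hidden variables in a single forward pass, each broadcasting only its own one-bit decision, as in the formulation of Kreidl and Willsky. We minimize the bit error rate jointly over all directed acyclic networks and all local rules, assuming Gaussian noise at a fixed signal-to-noise ratio. For a long symmetric Markov chain with flip probability $\varepsilon\to0$, we determine the optimum to within a factor $1+o(1)$. It scales as $\varepsilon^{2/3+o(1)}$ and is asymptotically attained with $(1+o(1))N$ edges. Communicating along the chain itself gives only $\varepsilon^{o(1)}$, whereas one-bit broadcasts that may differ from the decisions give $O(\varepsilon\ln(1/\varepsilon))$ on a complete network. For every symmetric tree-structured prior, we also give a combinatorial formula for the optimal error rate, accurate to a factor subpolynomial in that rate.

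## 1 Introduction

Given a graphical model whose variables reside at separate processors, Kreidl and Willsky [1] ask how well posterior assignment can be performed when each processor broadcasts a single bit. They fix a directed acyclic network, let the broadcast bit double as the local decision, and optimize the local rules offline. Their iteration never increases the penalty, and each pass is efficient when the network is a tree that matches the structure of the model and the costs.

This guarantee does not say how small the penalty can be. The iteration seeks only person-by-person optimality, and the network is not optimized at all. Identifying messages with decisions may also have a cost of its own. A node whose decision is almost predictable from its parents' decisions tells its children almost nothing new, so a network can gather information only by risking errors.

We measure this cost by solving the global problem asymptotically. For a slowly switching symmetric Markov chain in Gaussian noise, we find the minimum error rate over all networks and strategies, including its leading constant. The lower bound applies even if every node hears all of its predecessors, while the matching construction uses asymptotically one edge per node. Thus the performance available on the model's own graph can be improved polynomially with essentially the same number of transmitted bits, yet it must remain polynomially worse than centralized inference. We then determine the error exponent for every symmetric tree-structured prior in the same noise.

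The closest sharp result we know is that of Peres, Rácz, Sly and Stuhl [2]. They treat a single unchanging hidden bit, with agents who either act as Bayesians or reveal their signals at random. To our knowledge, neither the two-thirds law nor the characterization for trees has appeared before.

Section 2 defines the optimization problem and Section 3 states and explains the results. Section 4 relates them to other research. Complete proofs are in the Appendix.

## 2 Variational Formulation

### 2.1 Model and Penalty Function

Each node $n\in\mathcal V=\{1,\dots,N\}$ has a hidden bit $X_n$, an observation $Y_n$ and a decision $U_n\in\{0,1\}$. We use the maximum posterior-marginal (MPM) penalty of [1], and write
$$r_n=\Pr[U_n\ne X_n],\qquad J=\sum_n r_n,\qquad r=J/N .$$

**Assumption 1** *The observations are $Y_n=\beta X_n+Z_n$, where $\beta>0$ is fixed and the $Z_n$ are independent standard Gaussians, independent of $X$.*

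**Assumption 2** *There is a tree $\mathcal T$ on $\mathcal V$ such that $X$ is uniform at a root and flips across each edge $f$ independently, with probability $\varepsilon_f\in[0,1/2]$.*

Example 4 of [1] is the case in which every $\varepsilon_f$ is zero. Assumption 1 holds throughout. Unspecified positive constants $c,C$ depend only on $\beta$.

*Example 1:* The *$\varepsilon$-chain* is the case in which $\mathcal T$ is the path $1,\dots,N$ and every $\varepsilon_f$ equals $\varepsilon\in(0,1/2]$. We write $L=\ln(1/\varepsilon)$, and call a maximal constant interval of $X$ a *run*.

### 2.2 Network Communication Constraints

A *design* is a directed acyclic graph $\mathcal G$ on $\mathcal V$, with parent sets $\pi(n)$, together with rules
$$U_n=\gamma_n(Y_n,U_{\pi(n)}).$$
The graph $\mathcal G$ need not resemble $\mathcal T$ or respect the node numbering. As in [1], the communication overhead is one bit per edge of $\mathcal G$. Our subject is
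$$J^\star=\inf_{\mathcal G}\ \inf_{\gamma}\ J . \tag{1}$$

Let $Q$ be the standard Gaussian tail function, and put $\rho(a)=Q(Q^{-1}(a)-\beta)$. By the Neyman–Pearson lemma, a set of observations with probability $a$ under one value of $X_n$ has probability at most $\rho(a)$ under the other. The function $\rho$ is increasing and concave, with $\rho(0)=0$ and $\rho(a)\ge a$. The estimate $Q(t)\sim e^{-t^2/2}/(t\sqrt{2\pi})$ gives, as $a\to0$,
$$\ln\frac{\rho(a)}a=\beta\sqrt{2\ln\frac1a}-\frac{\beta^2}2+o(1)=\beta\sqrt{2\ln\frac1{\rho(a)}}+\frac{\beta^2}2+o(1). \tag{2}$$
Finally, $q=Q(\beta/2)$ is the error probability of the myopic decision $\mathbf 1[Y_n>\beta/2]$, and $h$ is the binary entropy function in nats.

## 3 Summary of Main Results

Two elementary benchmarks set the scale. The first uses the model's own graph, to which the efficient algorithm of [1] applies. The second separates messages from decisions.

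**Proposition 1** *(a) For the $\varepsilon$-chain and the network $1\to2\to\dots\to N$, every strategy has*
$$r\ge\tfrac14\min\left\{\tfrac12,\ e^{-\beta\sqrt{2L}-\beta^2/2}\right\}.$$
*(b) Suppose each node may broadcast to all later nodes one bit that need not equal its decision. Then, for any prior with entropy $H(X)$, some strategy has*
$$J\le \frac{H(X)}{2(\ln2-h(q))}.$$

On a long $\varepsilon$-chain these rates are $\varepsilon^{o(1)}$ and $O(\varepsilon L)$, respectively. The following informal calculation suggests where (1) lies between them.

*Example 2:* Let one node in every $D$ act as a probe, deciding from its own observation. Probes cost about $1/D$ errors per node. A flip between two disagreeing probes is cheaply located by bisection. However, a run lying wholly between two probes leaves no trace. This happens with probability about $(\varepsilon D)^2$ and spoils a constant fraction of the gap. The total error rate, about $1/D+\varepsilon^2D^2$, is smallest when $D\approx\varepsilon^{-2/3}$.

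### 3.1 A Necessary Condition for Detection

A general design has no designated probes, and its rules may adapt to everything heard so far. The next lemma shows that it still faces the tradeoff of Example 2. Define
$$A_n=\Pr[U_n\neq X_n\mid X,U_{\pi(n)}].$$
This is a function of $(X_n,U_{\pi(n)})$ with mean $r_n$.

**Lemma 1** *Let $x$ have the constant value $\sigma$ on a set $P\subseteq\mathcal V$, and let $x'$ agree with $x$ outside $P$. In every design,*
$$\Pr[U_P\equiv\sigma\mid X=x']\ \ge\ E\Big[\mathbf 1[U_P\equiv\sigma]\prod_{n\in P}\big(1-\rho(A_n)\big)\ \Big|\ X=x\Big].$$

Thus a region that very rarely errs when it is constant will usually overlook a change confined to that region, however it is connected to the other nodes.

### 3.2 The Optimal Error Rate of a Markov Chain

For the $\varepsilon$-chain, $J^\star$ is subadditive in $N$, because consecutive segments can be handled separately. Hence
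$$r^\star(\varepsilon)=\lim_{N\to\infty}J^\star/N=\inf_N J^\star/N$$
exists and is a lower bound at every length.

**Proposition 2** *Let Assumption 1 hold, and define $\delta$ by $\delta\,\rho(\delta)^2=2\varepsilon^2$. As $\varepsilon\to0$, the $\varepsilon$-chain satisfies*
$$r^\star(\varepsilon)\ \sim\ \frac32\,\delta\ \sim\ \frac{3\,e^{-\beta^2/9}}{2^{2/3}}\ \varepsilon^{2/3}\exp\left(-\frac{4\beta}{3}\sqrt{\frac{\ln(1/\varepsilon)}{3}}\right). \tag{3}$$
*For $N$ sufficiently large in terms of $\varepsilon$, error rate $(1+o(1))\,r^\star(\varepsilon)$ is achieved by a design with at most $(1+o(1))N$ edges.*

In the construction, a vanishing fraction of the nodes contradict the current estimate when their observations fall far in a Gaussian tail. A second team filters these alarms, and only the survivors trigger an expensive re-estimation. Asymptotically, two thirds of the errors are false alarms and one third lie in undetected runs.

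### 3.3 Arbitrary Tree-Structured Priors

Under Assumption 2, delete the edges of $\mathcal T$ across which $X$ flips, and call the resulting components *clusters*. Define
$$\Phi=\min_{\emptyset\ne S\subseteq\mathcal V}\Big(|S|+E\,\#\{v:\text{the cluster of }v\text{ contains no node of }S\}\Big),\qquad \phi=\Phi/N .$$
This quantity depends only on the prior, and $1\le\Phi\le N$.

**Proposition 3** *Under Assumptions 1 and 2, for every tree and all flip probabilities,*
$$c\,\phi\,e^{-\beta\sqrt{2\ln(1/\phi)}}\ \le\ J^\star/N\ \le\ C\,\phi\,\ln^2(2/\phi).$$
*In particular, $J^\star/N=\phi^{1+o(1)}$ as $\phi\to0$, uniformly over these priors.*

*Example 3:* Let every edge have flip probability $\varepsilon$, and let $N\to\infty$ before $\varepsilon\to0$.

- On the chain, a gap of $d$ nodes between members of $S$ contributes $\Theta(\min\{\varepsilon^2d^3,d\})$, so $\phi=\Theta(\varepsilon^{2/3})$. By (3), a loss of the form $e^{-\Theta(\sqrt{\ln(1/\phi)})}$ in the lower bound is unavoidable.
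- Any tree can be cut into components of at most $D$ nodes by removing at most $N/D+1$ nodes. Hence $\phi\le 1/D+1/N+\varepsilon D$, and error rate $\varepsilon^{1/2-o(1)}$ is always achievable.
- Join many paths of length $D=\lfloor\varepsilon^{-s}\rfloor$ at a common center, where $0\le s\le1/2$. Each path either contains a member of $S$ or contributes $\Omega(\varepsilon D^2)$, and choosing only the center matches this order. The optimal error rate is therefore $\varepsilon^{1-s+o(1)}$.

Every exponent in $[1/2,1]$ thus occurs. All these priors have the same entropy, so Proposition 1(b) gives rate $O(\varepsilon L)$ for each of them.

## 4 Discussion

The results separate two sources of loss in [1]. Firstly, communicating along the model's graph can forfeit an entire polynomial rate. Secondly, identifying messages with decisions has a polynomial cost that no number of edges can remove. Our constructions use long links and large degrees, and we have not determined what is achievable under geometric or degree constraints. The edge count in Proposition 2 is claimed only for the chain, and asymmetric priors are not covered.

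Several ingredients have precedents. Using remote thresholds to extract information from rare events goes back to Cover's work on finite-memory testing [3], and Proposition 1(a) is a calculation in that tradition. Balancing deliberate errors against undetected ones underlies [2] and the apple-tasting model [4]. Proposition 1(b) is standard information accounting in the style of [5], and the order $\varepsilon\ln(1/\varepsilon)$ is familiar from unconstrained filtering [6]. Social learning of a changing state is studied in [7], where decisions are made in temporal order. Here the order is part of the design.

There is also a close connection to active learning on graphs. Cesa-Bianchi et al. [8] characterize the tradeoff between noiseless queries and mistakes on adversarially labeled trees, and we borrow their decomposition into components with at most two boundary nodes. Searching for disagreement and then bisecting is the principle of [9], where noise is handled by repeating queries. In our setting each node acts once, in an order fixed in advance, and its report is itself scored as a prediction. The lower bounds must also cover rules that reveal arbitrarily little at arbitrarily small cost. Such rules are responsible for the exponential factor in (3).

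## Appendix: Proofs

### A. Proposition 1 and Lemma 1

**Proposition 1(a).** Let $f_0$ be the minimum in the statement. Define the *overlap* of two distributions as one minus their total variation distance. Let $F_n$ and $F_n'$ be the overlaps of the laws of $U_n$ and of $U_{n-1}$, respectively, under $X_n=0$ and $X_n=1$. Taking $U_0$ constant, we have
$$F_1'=1,\qquad F_{n+1}'=2\varepsilon+(1-2\varepsilon)F_n,\qquad r_n\ge F_n/2 .$$

Suppose $F_n'\ge f_0$. Label the values of $U_{n-1}$ so that $a=\Pr[U_{n-1}=1\mid X_n=0]$ and $b=\Pr[U_{n-1}=0\mid X_n=1]$ sum to $F_n'$. With $p_0,p_1$ the observation densities, data processing gives
$$F_n\ge\int\min\{(1-a)p_0,\,bp_1\}+\int\min\{ap_0,\,(1-b)p_1\}.$$
Since $a+b\le1$, we have $1-a\ge b/F_n'$. The first integrand is therefore at least $(f_0/F_n')\,bp_1$ wherever $p_1/p_0\le1/f_0$. That set has $p_1$-probability at least $1-Q(\sqrt{2L})\ge1-\varepsilon$. The second integral is symmetric, so $F_n\ge(1-\varepsilon)f_0$. It follows that $F'_{n+1}\ge 2\varepsilon+(1-3\varepsilon)f_0\ge f_0$. By induction, $r_n\ge f_0/4$ for all $n$. ∎

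**Proposition 1(b).** Node $n$ broadcasts $W_n=\mathbf 1[Y_n>\beta/2]$ and decides on the more likely value of $X_n$ given $W_{<n}$. Let $p\le1/2$ be its conditional error probability. The mutual information of the channel $X_n\to W_n$ is concave in the input probability, vanishes at $0$ and $1$, and equals $\ln2-h(q)$ at $1/2$. It is thus at least $2p(\ln2-h(q))$. Now average and use
$$\sum_nI(X_n;W_n\mid W_{<n})=I(X;W)\le H(X).\qquad∎$$

**Lemma 1.** We have $p(u\mid x)=\prod_np(u_n\mid x_n,u_{\pi(n)})$. Fix $u$ with $u_P\equiv\sigma$. Replacing $x$ by $x'$ leaves the factors outside $P$ unchanged. For $n\in P$, the new factor is at least $1-\rho(A_n)$, with $A_n$ evaluated at $(x,u)$, while the old factor is at most one. Sum over $u$. ∎

### B. Proposition 2: Lower Bound

Write $g=\rho(\delta)$ and $\Lambda=g/\delta$, so that
$$\varepsilon^2/g^2=\delta/2,\qquad \delta^3\Lambda^2=2\varepsilon^2 .$$
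By (2), $t=\sqrt{2\ln(1/\delta)}$ satisfies $t^2=\frac43L+\frac43\beta t+O(1)$. Hence $t=2\sqrt{L/3}+2\beta/3+o(1)$ and
$$\ln\Lambda=2\beta\sqrt{L/3}+\beta^2/6+o(1).$$
This proves the second equivalence in (3), and shows that $g=\varepsilon^{2/3+o(1)}$.

Fix $K>0$, put $M=\lceil K/g\rceil$, and take any design with $N\ge M^2$. We may assume $r\le2\delta$. The $o(1)$ terms below are uniform over such designs.

Call a node *long* if its run has more than $M$ nodes. Let $A_n'=A_n\mathbf 1[n\text{ is long}]$ and $a=N^{-1}\sum_nEA_n'$. Long nodes contribute exactly $a$ to $r$.

Let $I\subseteq\{2,\dots,N-1\}$ be an interval of length $\ell\le M$, and let $F_I$ be the event that $X$ is constant on $I$ together with its two neighbors. Complementing $X$ on $I$ maps $F_I$ bijectively onto the event that $I$ is a run. It multiplies probabilities by $\varepsilon^2/(1-\varepsilon)^2$. By Lemma 1,
$$\Pr[I\text{ is a run and all its nodes err}]\ge\varepsilon^2E\Big[\mathbf 1_{F_I}\mathbf 1[\text{no error in }I]\prod_{n\in I}(1-\rho(A_n))\Big]. \tag{4}$$

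Put $\eta=\Lambda^{-1/2}$, and consider three exceptional events:

- $X$ is not constant on the nodes within distance $M$ of $I$;
- some node of $I$ errs;
- some $n\in I$ has $A_n>\eta$.

Their total probability is at most $3M\varepsilon+(1+1/\eta)\sum_{n\in I}r_n$. Averaged over the $N-\ell-1$ intervals of length $\ell$, this is $O(M\varepsilon+M\delta/\eta)=o(1)$.

Outside these events all nodes of $I$ are long. Since $\ln(1-b)\ge -b/(1-b)$, the integrand in (4) is then at least
$$\exp\Big(-\frac1{1-\rho(\eta)}\sum_{n\in I}\rho(A_n')\Big).$$
Each node lies in at most $\ell$ of the intervals. By concavity of $\rho$, the mean of $\sum_{n\in I}\rho(A'_n)$, over both $I$ and the randomness, is at most $(1+o(1))\ell\rho(a)$. Apply Jensen's inequality to the exponential and add the errors in short runs to those at long nodes:
$$r\ \ge\ a+(1-o(1))\,\varepsilon^2\sum_{\ell\le M}\ell\left(e^{-(1+o(1))\ell\rho(a)}-o(1)\right).$$

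Write $a=\lambda\delta$ with $\lambda\in[0,2]$. By (2), $\rho(\lambda\delta)/g\to\lambda$ for each $\lambda$, and monotonicity makes the convergence uniform. Passing to a Riemann integral gives
$$\liminf_{\varepsilon\to0}\frac{r^\star(\varepsilon)}\delta\ \ge\ \min_{0\le\lambda\le2}\left(\lambda+\frac12\int_0^Kse^{-\lambda s}\,ds\right).$$
As $K\to\infty$, these continuous functions of $\lambda$ increase to $\lambda+1/(2\lambda^2)$. By compactness their minima converge to its minimum, which is $3/2$. ∎

### C. Proposition 2: Construction

Let $k=\lceil(\Lambda^2/g)^{1/3}\rceil$ and $B=k^3$. Then
$$k=\varepsilon^{-2/9+o(1)},\qquad \varepsilon B=\varepsilon^{1/3+o(1)},\qquad \delta B\sim\Lambda .$$
It suffices to handle one block of $B$ nodes with $(3/2+o(1))\delta B$ expected errors and $(1+o(1))B$ edges. A long chain is then tiled with blocks, leaving fewer than $B$ isolated nodes. Below, $\tilde O$ hides factors $\varepsilon^{-o(1)}$.

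Divide the block into $k$ consecutive *groups*, each consisting of $k$ consecutive *cells* of $k$ nodes. Each cell maintains a binary *estimate*.

**Teams.** A team is a set of nodes in one cell, reserved for one use. If it is not called, its members output the cell's current estimate. There are two kinds.

- A *reading team* has an odd number $R=O(L)$ of members. When called, they output their myopic decisions, and the result is the majority. Choose $R$ so that, in a constant cell, the majority is wrong with probability at most $\varepsilon^3$.
- A *testing team of level $a$*, when called, uses a tail test. If the estimate is $0$, each member outputs $1$ exactly when $Y_n>Q^{-1}(a)$. If it is $1$, each outputs $0$ exactly when $Y_n<\beta-Q^{-1}(a)$. A member thus contradicts a right estimate with probability $a$, and a wrong one with probability $\rho(a)$. The team *alarms* if any member contradicts the estimate.

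For $j=1,2$, each cell has a testing team of $n_j=\lceil\theta_jk\rceil$ *scanners* of level $a_j$, where
$$\theta_1=\Lambda^{-5},\quad \theta_2=e^{-L^{0.4}},\qquad n_1\rho(a_1)=kg/L,\quad n_2\rho(a_2)=kg .$$
We have $\ln(\rho(a_1)/g)=O(\sqrt L)$ and $\ln(\rho(a_2)/g)=o(\sqrt L)$. The second form of (2) then gives $\rho(a_1)/a_1=\Theta(\Lambda)$ and $\rho(a_2)/a_2\sim\Lambda$. Therefore
$$n_1a_1=o(k\delta),\qquad n_2a_2\sim k\delta. \tag{5}$$
A *filter* is a testing team of level $a_0=e^{-L^{0.2}}$ and size $m=\lceil L/\rho(a_0)\rceil$. In a constant cell with a wrong estimate, it alarms with probability at least $1-\varepsilon$. By (2),
$$ma_0R\to0,\qquad m(\theta_1+\theta_2)\to0. \tag{6}$$

**Strategy.** There are three phases.

*Phase 0.* Read the first and last cells of the block. If the results agree, assign that estimate to every cell. Otherwise read the first and last cells of each group. A group whose two results agree assigns that estimate to all its cells. In any other group, every cell is read and takes its own result.

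*Phases $j=1,2$.* Each cell calls its phase-$j$ scanners. If they alarm, it calls a filter. If the filter alarms, it calls a reading team. If any such reading contradicts its cell's estimate, the phase *fires*. In that case every cell of the block is read again, and the results become the new estimates.

All remaining nodes output their cell's final estimate.

**Network.** Each cell has three *relay* nodes, which output its estimates after the three phases. Phase-0 readers and relays listen to at most five reading teams. In each later phase:

- all team members listen to their cell's current relay;
- filters also listen to their cell's scanners, and confirming readers to their cell's filter;
- one *flag* node in the first cell listens to all current relays and confirming readers, and outputs its cell's estimate, complemented exactly when the phase fires;
- re-readers also listen to the flag and to the first cell's relay;
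- each next relay outputs the majority of its cell's re-readers, which is the old estimate if they were not called.

Remaining nodes listen to the last relay only. Each cell has $\tilde O(1)$ readers, filters, relays and flags, which we call *auxiliary* nodes, so all roles fit disjointly. By (6), the number of edges is at most
$$B+k^2m(n_1+n_2)+\tilde O(k^2)=(1+o(1))B.$$

**Errors.** Condition on $X$ and on the event that every reading team in a constant cell, whether called or not, has a correct myopic majority. Failure of this event costs $O(Bk^2\varepsilon^3)=o(1)$ expected errors. The conditioning does not affect the noise at scanners or filters. It ensures that firing makes the estimate of every constant cell right, and that a right estimate of a constant cell stays right. We distinguish cases by the number of flips in the block.

*No flips.* All estimates are right and no phase fires. By (5) and (6), the expected number of errors is at most
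$$2R+k^2(n_1a_1+n_2a_2)\big(1+ma_0(1+R)\big)=(1+o(1))\,\delta B. \tag{7}$$

*One flip.* Phase 0 is right on every constant cell. Indeed, suppose the end readings of the block or of a group agree. Either that segment is constant, or the flip lies within one end cell and all its other cells have the value read at the opposite end. At most one group has disagreeing readings, so Phase 0 calls at most $3k+2$ teams.

The nonconstant cell, if any, makes at most $k$ errors. Only that cell can fire a phase. It does so with probability at most $kg$ per phase, at a cost of at most $1+Rk^2$ errors. All other errors are bounded as in (7). The conditional total is $\tilde O(k)$, so this case contributes $\varepsilon B\cdot\tilde O(k)=o(1)$.

*Three or more flips.* This case contributes at most $B(\varepsilon B)^3=o(1)$.

*Two flips.* Let $I$ be the middle run and $\ell$ its length. Each possible $I$ has probability at most $\varepsilon^2$. Those meeting the first or last cell contribute at most $2kB\cdot\varepsilon^2\cdot B=o(1)$.

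For any other $I$, Phase 0 assigns the outer value to every cell. At least $\ell/k-2$ whole cells lie in $I$. If no earlier phase has fired, each of these independently triggers phase $j$ with probability at least
$$(1-e^{-n_j\rho(a_j)})(1-\varepsilon)=(1-o(1))\,n_j\rho(a_j),$$
because $kg\to0$. Let $q_1$ be the probability that Phase 1 does not fire, and $q_2$ the probability that neither phase fires. Uniformly in $I$,
$$q_1\le(1+o(1))e^{-(1-o(1))g\ell/L},\qquad q_2\le(1+o(1))e^{-(1-o(1))g\ell}.$$

The conditional expected errors fall into three classes.

1. Auxiliary nodes, nodes in nonconstant cells and Phase-1 scanners number $O(\theta_1B)$ in total. Phase-2 scanners in constant cells with right estimates add $O(\delta B)=o(\theta_1B)$ expected errors.
2. Phase-2 scanners in constant cells with wrong estimates add at most $2\theta_2\ell q_1$.
3. All other nodes add at most $\ell q_2$.

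Sum over $\ell\le B$ and over at most $B$ positions for each $\ell$. Using $\sum_\ell\ell e^{-s\ell}\le s^{-2}$ and $gB\sim\Lambda^2$, the contribution is at most
$$\frac{\varepsilon^2B}{g^2}\Big(O(\theta_1\Lambda^4)+O(\theta_2L^2)+1+o(1)\Big)=\Big(\frac12+o(1)\Big)\delta B .$$
Adding (7), and recalling that $\delta B\to\infty$, completes the proof. ∎

### D. Proposition 3

Root $\mathcal T$, and call a set *closed* if it contains the root and the lowest common ancestor of any two of its members. Closing a set that contains the root at most doubles its size (cf. [8]). If $S$ is closed, each component $P$ of $\mathcal T-S$ has one neighbor in $S$ above it and at most one below it, since two below would have their lowest common ancestor in $P$. Write $\partial P$ for this set of one or two neighbors.

**Lower bound.** Fix a design. We show that $\Phi\le CN\rho(r)$. The stated bound then follows by inverting $\rho$ with the second form of (2).

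List the nodes in a topological order of $\mathcal G$, and let $p_n$ be the smaller of the two conditional probabilities of $X_n$ given $X_{<n}$. Given $X_{<n}$, the parents' decisions are independent of $(X_n,Y_n)$. The two error probabilities of any test based on $Y_n$ sum to at least $2q$, so $r_n\ge2q\,Ep_n$. By (2), $h\le C\rho$ on $[0,1/2]$. Concavity of $\rho$ now gives
$$\ln2+\sum_f\varepsilon_f\ \le\ H(X)=\sum_nEh(p_n)\ \le\ CN\rho(r). \tag{8}$$

Give node $v$ the weight $\rho(r_v)+\sum_{f\ni v}\varepsilon_f$. Repeatedly select a deepest node whose remaining subtree has weight greater than $1/10$, and remove that subtree. Add the root to the selected nodes and close the set, obtaining $S$. By (8) and concavity, $|S|\le CN\rho(r)$. Every component $P$ of $\mathcal T-S$ has weight at most $1/10$.

For $\sigma\in\{0,1\}$, the event $F_\sigma$ that $X\equiv\sigma$ on $P\cup\partial P$ has probability at least $9/20$. Given $X_{\partial P}$, the variables outside $P$ are independent of $X_P$. Average Lemma 1 over those variables. For every pattern $w$ of positive conditional probability,
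$$\Pr[U_P\equiv\sigma\mid X_P=w,\ X_{\partial P}\equiv\sigma]\ \ge\ 1-\sum_{n\in P}E[A_n+\rho(A_n)\mid F_\sigma]\ \ge\ 1-\frac{40}9\sum_{n\in P}\rho(r_n)\ \ge\ \frac12 .$$
For $v\in P$, let $D_v$ be the event that $X$ is constant on $\partial P$ and $X_v$ has the other value. We have shown that $r_v\ge\Pr[D_v]/2$.

If the cluster of $v$ misses $S$, the flipped edges contain a minimal set $K$ separating $v$ from $\partial P$. Such a set consists of edges meeting $P$, and has exactly one edge on each path from $v$ to $\partial P$. Consider the event that, among the edges meeting $P$, exactly those in $K$ flip. It implies $D_v$ and has probability at least $\frac9{10}\prod_{f\in K}\varepsilon_f$. These events are disjoint for distinct $K$, so
$$\Pr[\text{the cluster of }v\text{ misses }S]\le\sum_K\prod_{f\in K}\varepsilon_f\le\tfrac{10}9\Pr[D_v]\le3r_v .$$
Hence $\Phi\le|S|+3Nr\le CN\rho(r)$.

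**Upper bound.** We need a bisection procedure that tolerates corrupted values. A *step sequence* is a binary sequence with at most one change.

**Lemma 2** *For any $m$ ordered nodes there is a random design with the following property. For every $M$ and every $x\in\{0,1\}^m$ within Hamming distance $M$ of a step sequence, the expected number of errors given $X=x$ is at most $C(M+\ln^2(2m))$.*

*Proof.* Let $R=C_0\ln(2m)$ with $C_0$ large. We may assume $m\ge2R$. Put $s_d=m/2^d$, and let $d_0$ be the largest $d$ with $s_d\ge2R$. Halve the sequence recursively to depth $d_0$, so that intervals at depth $d$ have between $s_d/2$ and $2s_d$ nodes.

Independently give each node rank $d\le d_0$ with probability $R/s_d$, and rank $\infty$ otherwise. These probabilities sum to at most one. Nodes act in order of rank and hear all their predecessors. Intervals receive labels as follows.

- If an interval at depth $d$ is *read*, its rank-$d$ nodes vote by outputting their myopic decisions. Its label is the majority, with ties broken arbitrarily.
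- Otherwise it inherits its parent's label, and its rank-$d$ nodes output that label.
- An interval is *open* if it is read and, at its depth, is first, last, or adjacent to an interval with a different label.
- The read intervals are the root and the children of open intervals.

Nodes of rank $\infty$ output the label of their interval at depth $d_0$.

Fix $x$ and a step sequence $z$ within distance $M$. We may assume $m\ge8M$. Let $d^*$ be the largest $d\le d_0$ with $s_d\ge8M$, so that $s_{d^*}\le\max\{16M,4R\}$. Call an interval *pure* if $z$ is constant on it.

In a pure interval of depth $d\le d^*$, the sequences $x$ and $z$ differ on at most a quarter of the nodes. Score each rank-$d$ node $+1$ if its myopic decision agrees with $z$ and $-1$ otherwise, and score other nodes $0$. The scores are independent. Their sum has mean at least $(1-2q)R/4$ and variance at most $2R$. By Bernstein's inequality, it is positive except with probability $e^{-cR}$. Similarly, any interval at depth $d$ has at most $4R$ nodes of rank $d$, except with probability $e^{-cR}$. There are at most $2m$ intervals, so for large $C_0$ all these events hold with probability at least $1-1/m$. Their failure costs at most one expected error, and we now assume they hold.

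We claim that at each depth $d\le d^*$, pure intervals are labeled according to $z$ and the impure interval, if any, is open. This holds at the root. Inductively, a read pure interval has the right majority, and an unread interval inherits from a pure parent. The impure interval has an impure parent and is therefore read. Either it is first or last, or its two neighbors have different labels. In both cases it is open, which proves the claim.

The labels at each such depth consequently change at most once. Hence at most four intervals are open and at most eight are read. A node can err only if $x$ and $z$ differ there, or it votes at a depth $d\le d^*$, or it lies in an open interval of depth $d^*$. The number of errors is at most
$$M+32R(d^*+1)+8s_{d^*}\le C(M+\ln^2(2m)).\qquad∎$$

Take a set attaining $\Phi$, root $\mathcal T$ at one of its members, and close it to obtain $S$. Then $|S|\le2\Phi$, and the expected number of nodes whose clusters miss $S$ is at most $\Phi$. Partition $\mathcal V$ into $j\le2|S|\le4\Phi$ ordered pieces of two types:

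- each $s\in S$ together with all components whose only neighbor is $s$, in any order;
- each component with two neighbors $s,s'$, ordered by where its nodes attach to the path from $s$ to $s'$.

In either type, the values of the nodes whose clusters meet $S$ form a step sequence. In the first type they all equal $X_s$. The same holds in the second type if the path has no flip. If it has a flip, the nodes joined to $s$ precede those joined to $s'$.

Apply Lemma 2 to each piece, average over $X$, and fix a realization of the random ranks that does no worse than the mean. Since $\ln^2(eu)$ is concave for $u\ge1$,
$$J^\star\le C\big(\Phi+j\ln^2(eN/j)\big)\le C'\,\Phi\ln^2(2N/\Phi).$$
The last step uses $j\le4\Phi$, which implies $j\ln^2(\Phi/j)=O(\Phi)$. ∎

### References

[1] O. P. Kreidl and A. S. Willsky. Inference with minimal communication: a decision-theoretic variational approach. *Advances in NIPS 18*, MIT Press, 2006.

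[2] Y. Peres, M. Z. Rácz, A. Sly and I. Stuhl. How fragile are information cascades? arXiv:1711.04024.

[3] T. M. Cover. Hypothesis testing with finite statistics. *Annals of Mathematical Statistics*, 1969.

[4] D. P. Helmbold, N. Littlestone and P. M. Long. Apple tasting. *Information and Computation*, 2000.

[5] D. Haussler, M. Kearns and R. E. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 1994.

[6] R. Khasminskii and O. Zeitouni. Asymptotic filtering for finite state Markov chains. *Stochastic Processes and their Applications*, 1996.

[7] R. Lévy, M. Pęski and N. Vieille. Stationary social learning in a changing environment. arXiv:2201.02122.

[8] N. Cesa-Bianchi, C. Gentile, F. Vitale and G. Zappella. Active learning on trees and graphs. *COLT*, 2010. arXiv:1301.5112.

[9] G. Dasarathy, R. Nowak and X. Zhu. S²: an efficient graph based active learning algorithm with application to nonparametric classification. *COLT*, 2015. arXiv:1506.08760.
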